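# The Cost of Asymmetry in Confidence Sets for the Source of a Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many vertices must be listed in order to cover, with probability $1-\epsilon$, the source of a diffusion with exponential delays on a known infinite tree. For every tree with degrees between $3$ and $\Delta$, and for small $\epsilon$, we determine the smallest size that works for all sources, up to a factor polynomial in $\log(1/\epsilon)$. As $\epsilon\to0$, the hardest such trees require $\exp\big((2+o(1))\sqrt{A\log(1/\epsilon)}\big)$ vertices, for an explicit constant $A=\frac1e\log\Delta+O(1)$. The corresponding constant is less than $1$ for every regular tree. We also construct trees with only two degrees $d<D$ on which every estimator that respects the symmetries of the tree needs at least $(D/d)^{2-o(1)}$ vertices as $D/d\to\infty$, at any fixed confidence level.

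## 1 Introduction

When a rumor or an infection is first noticed, it is often possible to learn whom it has reached, but not when. Shah and Zaman [8] posed the problem of recovering the source from such a snapshot and found the maximum likelihood estimator on regular trees. They later analyzed the same estimator for a diffusion started at the root of a Galton–Watson tree [9].

Since a single guess is often wrong, it is natural to output a set. Bubeck, Devroye, and Lugosi [3] showed that the root of a uniform attachment tree can be covered with probability $1-\epsilon$ by a set whose size depends only on $\epsilon$. Khim and Loh [7] proved the same for a diffusion on the $d$-regular tree with $d\ge3$. The best bound we know of in the literature is due to Addario-Berry et al. [1]. They show that $C\exp(c\sqrt{\log(1/\epsilon)})$ vertices suffice, with $C$ and $c$ independent of $d$, and that this is optimal up to the value of $c$. Crane and Xu [4] constructed confidence sets with finite-sample coverage for a class of models that includes regular trees. Dawkins, Li, and Xu [5] obtained valid coverage on arbitrary networks by inverting tests, and studied the sizes of their sets by simulation.

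Khim and Loh also showed that their estimators fail when two regular trees of different degrees are joined by an edge. They repaired this example by treating the two halves separately. They noted that the repair enlarges the confidence set and does not readily generalize, and they asked for results on more general trees. This leaves open whether asymmetry only defeats particular estimators, or makes the problem itself harder.

We show that it makes the problem harder, and that neither constant in the bound of [1] can stay absolute. We have three results, all for trees with degrees between $3$ and $\Delta$.

1. On every such tree, and for small $\epsilon$, the optimal size equals an explicit expected number of vertices, up to a power of $\log(1/\epsilon)$.
2. For every finite set of allowed degrees, we find the exact worst-case constant $c$ as $\epsilon\to0$. A suitable mixture of degrees is strictly harder than each of those degrees alone. When all degrees from $3$ to $\Delta$ are allowed, $c$ grows like $2\sqrt{(\log\Delta)/e}$.
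3. For fixed $\epsilon$ and large $\Delta$, estimators that respect the symmetries of the tree may need at least $\Delta^{2-o(1)}$ vertices. We do not prove a matching upper bound in this regime.

Section 2 defines the model and our estimator. Section 3 states the first two results, and Section 4 gives the example behind the third. The theorems are proved in Section 5, with supporting lemmas deferred to the appendices. Section 6 lists open questions.

## 2 Background and Estimators

Let $\mathcal G$ be an infinite tree whose degrees satisfy $3\le d_{\mathcal G}(v)\le\Delta$, and let $\ell(u,v)$ denote graph distance. Each edge carries an independent exponential delay of mean one. We write $\tau(u,v)$ for the sum of the delays between $u$ and $v$. Under $\mathbb P_s$ the source is $s$, and $v$ is infected at time $\tau_v=\tau(s,v)$. Let $T(t)$ be the infected set at time $t$, and let $T_n$ consist of the first $n$ infected vertices. This is the model of [7, 8].

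An *estimator of size $K$* is a possibly randomized map $H$ from finite subtrees of $\mathcal G$ to sets of at most $K$ vertices. It may depend on $\mathcal G$ in any way. Let $K_{\mathcal G}(\epsilon)$ be the least size of an estimator satisfying
$$\limsup_{n\to\infty}\mathbb P_s\{s\notin H(T_n)\}\le\epsilon\qquad\text{for every vertex } s.$$
In the spirit of [4], we call $H$ *equivariant* if $H(gT)$ has the same law as $gH(T)$ for every automorphism $g$ of $\mathcal G$. With ties broken at random, this includes ranking by likelihood, as well as every rule that sees only the unlabeled infected tree. Throughout the paper,
$$x=\log(1/\epsilon).$$

If $c=v_0,v_1,\dots,v_k=v$ is a path, we define the *cost* of $v$ from $c$ by
$$\Phi_c(v)=\sum_{i=1}^k\big(d_{\mathcal G}(v_i)-2\big)\,\tau(c,v_i),$$
with $\Phi_c(c)=0$. A diffusion from $v$ can imitate one from $c$ by infecting the path at once and then waiting to enter each side branch. Informally, $e^{-\Phi_c(v)}$ is the probability of this wait. The central quantity of the paper is
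$$N_{\mathcal G}(x)=\sup_c\sum_v\mathbb P\{\Phi_c(v)\le x\}.$$

We now describe our estimator. Like the repair in [7], it counts infected vertices within regular pieces of $\mathcal G$, but it uses a separate piece for every directed edge.

The *branch beyond* a directed edge $e=(u,w)$ is the component of $w$ after $e$ is deleted. We say that $e$ *points away from* $v$ if $v$ is not in this branch. For each $e=(u,w)$, independently, choose two edges $(w,w')$ with $w'\ne u$ uniformly at random, and call them the successors of $e$. The heads of $e$, of its successors, of their successors, and so on form an infinite binary tree $B_e$. The *clock* of $e$ is
$$Y_e(T)=1+|T\cap B_e|.$$
All clocks pointing away from the source grow at the same exponential rate, whatever the surrounding degrees.

For a path $\gamma=(v_0,\dots,v_k)$ with $k\ge1$, let $S(\gamma)$ be the set of edges $(v_i,w)$ with $i<k$ and $w\notin\gamma$. Note that $k\le|S(\gamma)|\le\Delta k$. Let $M_\gamma(T)$ be the largest value of $Y_e(T)$ among edges $e$ that point away from $v_0$ and have their tail in the branch beyond $(v_{k-1},v_k)$. Put
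$$\Lambda_\gamma(T)=\sum_{e\in S(\gamma)}\log\frac{M_\gamma(T)}{x^5\,Y_e(T)}.$$
A vertex $v\in T$ is *accepted* if $\Lambda_\gamma(T)\le x$ for every path $\gamma\subseteq T$ that starts at $v$ and has length between $1$ and $2\lceil x\rceil$. The estimator $H_{\Lambda,K}$ returns the accepted vertices if there are at most $K$ of them, and the empty set otherwise. It is equivariant.

## 3 Main Results

The lower bounds in this section apply to all estimators, whether or not they are equivariant.

### 3.1 Analysis of a Fixed Tree

**Theorem 1.** *For every $\Delta\ge3$ there are constants $C,\epsilon_0>0$ such that, for every tree $\mathcal G$ with degrees in $[3,\Delta]$ and every $\epsilon<\epsilon_0$,*
$$x^{-C}N_{\mathcal G}(x)\le K_{\mathcal G}(\epsilon)\le x^{C}N_{\mathcal G}(x).$$
*Moreover, for some $K\le x^CN_{\mathcal G}(x)$ and every $s$,*
$$\mathbb P_s\{s\in H_{\Lambda,K}(T_n)\text{ for all }n\}\ge1-\epsilon.$$

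The proof is given in Section 5.1. It uses no regularity of $\mathcal G$ beyond the bounds on its degrees.

### 3.2 Analysis of the Hardest Trees

Let $\mathcal D\subset\{3,4,\dots\}$ be a finite set with largest element $\Delta$. Define
$$g(z)=\max_{d\in\mathcal D}\frac1{d-2}\log\frac{d-1}{z},\qquad A(\mathcal D)=\int_1^{\Delta-1}g(z)\,dz.$$

**Theorem 2.** *There are constants $C,\epsilon_0>0$, depending only on $\Delta$, for which the following hold.*

*(a) Every tree with degrees in $\mathcal D$ satisfies $K_{\mathcal G}(\epsilon)\le x^{C}\exp\big(2\sqrt{A(\mathcal D)\,x}\big)$ for all $\epsilon<\epsilon_0$.*

*(b) Some tree with degrees in $\mathcal D$ satisfies $K_{\mathcal G}(\epsilon)\ge x^{-C}\exp\big(2\sqrt{A(\mathcal D)\,x}\big)$ for all $\epsilon<\epsilon_0$. In fact, almost every Galton–Watson tree whose degree distribution has support $\mathcal D$ does so.*

The proof is given in Section 5.2. The hard sources lie at the bottom of a finite subtree whose degrees decrease with depth according to a prescribed schedule. In particular, the last assertion concerns the worst source in a Galton–Watson tree, and not its root.

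The following corollary, proved in Appendix C, compares the worst case with the regular case.

**Corollary 1.**

*(i) For every $d\ge3$, we have $A(\{d\})=1-\frac{\log(d-1)}{d-2}<1$.*

*(ii) If $|\mathcal D|\ge2$, then $A(\mathcal D)>\max_{d\in\mathcal D}A(\{d\})$.*

*(iii) As $\Delta\to\infty$, we have $A(\{3,\dots,\Delta\})=\frac1e\log\Delta+O(1)$.*

Thus no bound $C\exp(c\sqrt x)$ with an absolute constant $c$ holds on all bounded-degree trees of minimum degree at least three, even if $C$ may depend on the tree.

## 4 An Example of Severe Asymmetry

Fix $3\le d<D$. Let $\mathcal G^*$ be the example of [7], in which a $d$-regular tree and a $D$-regular tree are joined by one edge. Let $\mathcal G^{\rm alt}$ be the tree in which every edge joins a vertex of degree $d$ to one of degree $D$. Neither of these natural examples displays the cost found in Theorem 2, as we verify in Appendix C.

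**Proposition 1.** *For some $C=C(D)$ and all sufficiently small $\epsilon$,*
$$x^{-C}e^{2\sqrt{A(\{D\})x}}\le K_{\mathcal G^*}(\epsilon)\le x^{C}e^{2\sqrt{A(\{D\})x}},\qquad K_{\mathcal G^{\rm alt}}(\epsilon)\le x^Ce^{6(d/D)^{1/4}\sqrt x}.$$

So $\mathcal G^*$ behaves like the $D$-regular tree. When $D/d$ is large, $\mathcal G^{\rm alt}$ has a smaller exponent than any regular tree.

We now hold the confidence level fixed and let $D/d$ grow. On regular trees a bounded number of vertices suffices, uniformly in the degree [1]. With two degrees, one might expect the worst case to be a source hidden among about $D/d$ neighbors of a hub. The worst case is in fact at least almost the square of this.

**Theorem 3.** *For every $\eta\in(0,1)$ there is $R_0$ with the following property. Whenever $d\ge3$ and $D\ge R_0d$, there are a tree with all degrees in $\{d,D\}$ and a vertex $s$ such that every equivariant estimator $H$ of size at most $(D/d)^{2-\eta}$ satisfies*
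$$\limsup_{n\to\infty}\mathbb P_s\{s\in H(T_n)\}\le\eta.$$

The tree is built as follows. Choose $q\in(0,\frac12)$ and $k\ge2$ with
$$1+q+\dots+q^{k-1}>2-\eta.\tag{1}$$
Put $r=d/D$, and set
$$a_j=\lceil Dr^{q^j}\rceil\quad(0\le j<k),\qquad a_k=0,\qquad b_0=0,\qquad b_j=D-a_j\quad(1\le j\le k).$$
Each vertex has a type in $\{0,\dots,k\}$. A vertex of type $j$ has $a_j$ *up-edges* to vertices of type $j+1$ and $b_j$ *down-edges* to vertices of type $j-1$. For small $r$, these rules determine a tree, which can be grown outward from one vertex. Since $a_0=d$, type $0$ has degree $d$ and every other type has degree $D$. The source $s$ is any vertex of type $0$.

Here is the intuition for the exponent. The infection passes from type $j$ to type $j+1$ in time about $1/a_j$. This head start goes unnoticed if the age of a vertex of type $j$ cannot be estimated more precisely. Pooling $D$ neighbors, each dated to within $1/a$, dates a vertex only to within about $1/\sqrt{aD}$. We may therefore take $a_{j+1}$ slightly larger than $\sqrt{a_jD}$. Each level multiplies the number of plausible sources by about $D/a_j$, and the resulting exponents of $D/d$ sum to nearly $1+\frac12+\frac14+\cdots=2$. The proof is given in Section 5.3.

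## 5 Proofs of Theorems

In Sections 5.1 and 5.2, we take $x$ large in terms of $\Delta$. All constants there, including those implicit in asymptotic notation, depend only on $\Delta$.

### 5.1 Proof of Theorem 1

We first record that small changes in the threshold $x$ affect $N_{\mathcal G}(x)$ only polynomially. Put $R=\lceil6\sqrt{\Delta x}\rceil$ and $y=x-8\Delta R\log x$, and define
$$N^-=\sup_c\sum_{v:\,\ell(c,v)\le R}\mathbb P\{\Phi_c(v)\le y\},\qquad N^+=\sup_c\sum_v\mathbb P\{\Phi_c(v)\le x+8\Delta\,\ell(c,v)\log x\}.$$
Lemmas 1–3 below are proved in Appendix A.

**Lemma 1.** *We have $1\le N^-\le N_{\mathcal G}(x)\le N^+\le x^CN^-$.*

**Lower bound.** The device of sending the first infections along a path comes from [3], and was adapted to regular trees in [1]. We combine it with a change of measure.

**Lemma 2.** *If $\ell(c,v)=k$ and $T$ is an $n$-vertex subtree containing $c$ and $v$, then*
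$$\mathbb P_c\{T_n=T,\ \Phi_c(v)\le y\}\le e^y(\Delta y)^k\,\mathbb P_v\{T_n=T\}.$$

Let $H$ be an estimator of size $K$ with asymptotic error at most $\epsilon$ for every source. Necessarily $K\ge1$. Fix $c$, and let $v$ range over the at most $\Delta^{R+1}$ vertices within distance $R$ of $c$. Splitting according to whether $v\in H(T_n)$ and applying Lemma 2, we get
$$\sum_v\mathbb P_c\{\Phi_c(v)\le y,\ v\in T_n\}\le K+e^y(\Delta x)^R\sum_v\mathbb P_v\{v\notin H(T_n)\}.$$
Each $v$ lies in $T_n$ for all large $n$, almost surely. Letting $n\to\infty$ and taking the supremum over $c$ gives
$$N^-\le K+e^{y-x}(\Delta x)^R\Delta^{R+1}\le K+1\le2K.$$
The lower bound now follows from Lemma 1.

**Upper bound.** Fix the source $s$ and condition on the choice of successors. We root $\mathcal G$ at $s$ and write $Y_e(t)$ for $Y_e(T(t))$.

Suppose $e=(u,w)$ points away from $s$. For $t\ge\tau_u$, the clock $Y_e(t)$ counts the edges of $\{u\}\cup B_e$ with exactly one infected endpoint. Hence $t\mapsto Y_e(\tau_u+t)$ is a rate-one Yule process started from one individual. It depends only on the delays of $e$ and of the branch beyond $e$. Put
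$$V_e=\inf_{t\ge0}e^{-t}\,Y_e(\tau_u+t).$$

**Lemma 3.**

*(a) For all $z>0$, we have $\mathbb P_s\{V_e<z\}\le4z$.*

*(b) Fix a vertex $w$ and $z\ge4\Delta$. With probability at least $1-4\Delta e^{-z/2}$, we have $Y_e(t)\le ze^{t-\tau_w}$ for all $t\ge\tau_w$ and all edges $e$ that point away from $s$ and whose tail is $w$ or a descendant of $w$.*

Let $h=\lceil x\rceil$. We call $T_{2h}$ the *core*, and let $\rho$ be the time at which it is completed. Given the history up to time $\rho$, the residual delays of the edges leaving the core and all delays farther out are independent exponentials of mean one. We use three events.

- $E_1$: the conclusion of Lemma 3(b) holds with $z=x^2$ for all $w$ within distance $4h$ of $s$.
- $E_2$: at least two edges $e$ leaving the core satisfy $Y_e(t)\ge e^{t-\rho}/8$ for all $t\ge\rho$.
- $E_3$: every $w$ at distance $h$ from the core has $\tau_w\ge\rho+\kappa h$, where $\kappa=1/(e^3\Delta)$.

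A union bound gives $\mathbb P_s(E_1^c)\le4\Delta^{4h+2}e^{-x^2/2}$. At least $2h$ edges leave the core, and their clocks restart as independent Yule processes at time $\rho$. By Lemma 3(a), each meets the requirement of $E_2$ with probability at least $\frac12$, so $\mathbb P_s(E_2^c)\le(2h+1)4^{-h}$. Finally,
$$\mathbb P_s(E_3^c)\le2h\Delta^h\frac{(\kappa h)^h}{h!}\le2he^{-2h}.$$
All three bounds are $o(\epsilon)$.

*Step 1: the source is accepted.* Let $\gamma=(s,v_1,\dots,v_k)\subseteq T(t)$ with $k\le2h$. On $E_1$ we have $M_\gamma\le x^2e^{t-\tau_{v_k}}$. Also $Y_e(t)\ge V_ee^{t-\tau_{v_k}}$ for each $e\in S(\gamma)$. Therefore
$$\Lambda_\gamma(T(t))\le\sum_{e\in S(\gamma)}\log\frac1{x^3V_e}.\tag{2}$$
The right side does not depend on $t$, and its terms are independent. With $\beta=1-1/x$, Lemma 3(a) gives $\mathbb E\,V_e^{-\beta}\le4^\beta/(1-\beta)\le4x$. So the right side of (2) exceeds $x$ with probability at most
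$$e^{-\beta x}\big(4x^{1-3\beta}\big)^{|S(\gamma)|}\le e\,\epsilon\,x^{-k}.$$
There are at most $\Delta^k$ paths of length $k$ from $s$. Summing over $k\ge1$ shows that, except with probability $o(\epsilon)$, the source is accepted at all times.

*Step 2: accepted vertices have small cost.* Assume $E_1\cap E_2\cap E_3$. Suppose $v\in T(t)$ is at distance $j\ge1$ from the core, and let $v=v_0,\dots,v_j$ be its path to the core. Let $\gamma=(v_0,\dots,v_k)$ with $1\le k\le\min(j,2h)$.

Every edge leaving the core, except $(v_j,v_{j-1})$, enters the maximum defining $M_\gamma$. Thus $E_2$ gives $M_\gamma\ge e^{t-\rho}/8$. Note also that the edges of $S(\gamma)$ point away from $s$.

If $j>2h$, take $k=h$. The vertices $v_0,\dots,v_{h-1}$ are descendants of $v_{j-h}$, which is at distance $h$ from the core. By $E_1$ and $E_3$, every $e\in S(\gamma)$ has $Y_e(t)\le x^2e^{t-\rho-\kappa h}$. Hence
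$$\Lambda_\gamma\ge h\big(\kappa h-\log(8x^7)\big)>x,$$
and $v$ is not accepted.

If $j\le2h$, then $E_1$ gives $Y_e(t)\le x^2e^{t-\tau_{v_i}}$ for each $e\in S(\gamma)$ with tail $v_i$. Such an edge contributes at least $\tau_{v_i}-\rho-8\log x$ to $\Lambda_\gamma$, and $\tau_{v_i}\ge\rho$. Acceptance of $v$ therefore implies
$$\sum_{i=0}^{k-1}\big(d_{\mathcal G}(v_i)-2\big)(\tau_{v_i}-\rho)\le x+8\Delta k\log x\qquad\text{for all }1\le k\le j.\tag{3}$$
Call $v$ *cheap* if $1\le j\le2h$ and (3) holds. This property does not depend on $t$. We have shown that every vertex that is ever accepted is cheap or lies in the core.

*Step 3: few vertices are cheap.* We iterate Markov's inequality, as in the usual proof of Khasminskii's lemma. Condition only on the history up to time $\rho$. Reveal the vertices at distance $1,\dots,2h$ from the core one at a time, in depth-first order. When a vertex is revealed, expose the delay of the edge to its parent, using the residual delay if the parent is in the core. At that moment we know whether the vertex is cheap.

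At any stage, associate with each unrevealed $v$ its nearest ancestor $u$ that is revealed or in the core. Then $u$ lies in the core or on the path from the core to the last revealed vertex. So there are at most $4h$ possible vertices $u$.

The delays between $u$ and $v$ are still unexposed. If $v$ is cheap, then (3) with $k=\ell(u,v)$ implies that $\Phi_u(v)$, computed from these unexposed delays, is at most $x+8\Delta k\log x$. At every stage, the conditional expected number of unrevealed cheap vertices is therefore at most $4hN^+$.

Let $Z$ be the total number of cheap vertices, and put $Q=\lceil30hN^+\rceil$. Applying Markov's inequality at the stage when $iQ$ cheap vertices have been found gives
$$\mathbb P_s\{Z\ge(i+1)Q\}\le\tfrac4{30}\,\mathbb P_s\{Z\ge iQ\}\le e^{-2}\,\mathbb P_s\{Z\ge iQ\}.$$
Hence $\mathbb P_s\{Z\ge hQ\}\le e^{-2h}=o(\epsilon)$.

Take $K=2h+hQ$, which is at most $x^CN_{\mathcal G}(x)$ by Lemma 1. Except with probability $o(\epsilon)$, the accepted set contains $s$ and has at most $K$ elements at all times. ∎

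### 5.2 Proof of Theorem 2

By Theorem 1, it suffices to estimate $N_{\mathcal G}(x)$. Write $A=A(\mathcal D)$ and $\theta=\sqrt{A/x}$, so that $\theta x=A/\theta=\sqrt{Ax}$. The function $g$ decreases to $0$ on $[1,\Delta-1]$. We redefine it to be zero to the right of this interval.

Let $\ell(c,v)=k\ge1$. List the vertices of the path from $v$ toward $c$, omitting $c$. Let $d_j$ be the degree of the $j$th vertex, and let $\delta_j$ be the delay of its edge toward $c$. Put
$$z_0=1,\qquad z_j=z_{j-1}+\theta(d_j-2).\tag{4}$$
Then $\theta\Phi_c(v)=\sum_j(z_j-1)\delta_j$. Exponential tilting gives
$$\mathbb P\{\Phi_c(v)\le x\}=\Big(\prod_{j=1}^k\frac1{z_j}\Big)\,\mathbb E\big[e^X;\ X\le\theta x\big],\tag{5}$$
where $X$ is a sum of independent exponential variables with means $1-1/z_j$.

**Part (a).** Since $g$ is nonincreasing,
$$\log\frac{d_j-1}{z_j}\le(d_j-2)\,g(z_j)\le\frac1\theta\int_{z_{j-1}}^{z_j}g(z)\,dz.$$
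Thus (5) is at most $e^{\theta x+A/\theta}\prod_{j=1}^k(d_j-1)^{-1}$.

A nonbacktracking random walk from $c$ reaches $v$ with probability $d_{\mathcal G}(c)^{-1}\prod_{j=2}^k(d_j-1)^{-1}$. So the products $\prod_{j=1}^k(d_j-1)^{-1}$ sum to at most $\Delta$ over the vertices at distance $k$. It follows that
$$N^-\le1+R\Delta e^{2\sqrt{Ax}},$$
and Lemma 1 completes the proof of (a).

**Part (b).** We choose the degrees greedily. While $z_{j-1}<\Delta-1$, let $d_j\in\mathcal D$ attain the maximum defining $g(z_{j-1})$, and define $z_j$ by (4). Stop at the first $k$ with $z_k\ge\Delta-1$. Then $k=\Theta(1/\theta)$ and $z_k\le\Delta$.

Say that $\mathcal G$ *contains this schedule* if there is an edge $(c,c')$ such that, for $1\le i\le k$, all vertices beyond $(c,c')$ at distance $i$ from $c$ have degree $d_{k+1-i}$. A Galton–Watson tree with degree support $\mathcal D$ contains any given finite schedule almost surely, since infinitely many disjoint branches provide independent trials with a common positive success probability. There are countably many finite schedules, so almost surely it contains all of them.

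Suppose that $\mathcal G$ contains the schedule. There are $\prod_{j=2}^k(d_j-1)$ vertices beyond $(c,c')$ at distance $k$ from $c$, and (5) applies to each. Furthermore,
$$\sum_{j=1}^k\log\frac{d_j-1}{z_j}=\sum_{j=1}^k(d_j-2)\,g(z_{j-1})-\log z_k\ge\frac A\theta-\log\Delta.$$
Therefore
$$N_{\mathcal G}(x)\ge\Delta^{-2}e^{A/\theta}\,\mathbb E\big[e^X;\ X\le\theta x\big].\tag{6}$$

We next show that $\mathbb EX=\theta x+O(1)$. On $[1,\Delta-1]$, the function $g$ is a maximum of $|\mathcal D|$ affine functions of $\log z$, so it has at most $|\mathcal D|$ smooth pieces. On the piece where $d$ is the maximizer, $-g'(z)=1/((d-2)z)$. Integration by parts gives
$$A=\int_1^{\Delta-1}(z-1)\big(-g'(z)\big)\,dz.$$
For all but $O(1)$ indices $j$, the degree $d_j$ is the maximizer throughout $[z_{j-1},z_j]\subseteq[1,\Delta-1]$. For these indices,
$$\frac1\theta\int_{z_{j-1}}^{z_j}(z-1)\big(-g'(z)\big)\,dz=1-\frac1{z_j}+O(\theta).$$
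For the other indices, both sides are $O(1)$. Summing over $j$ yields $\mathbb EX=A/\theta+O(1)=\theta x+O(1)$.

The variance $\sigma^2=\sum_j(1-1/z_j)^2$ is $\Theta(1/\theta)$, because $\Theta(1/\theta)$ of the $z_j$ exceed $\frac32$. The summands of $X$ are exponentials with means at most one, so their third absolute central moments have sum $m_3\le3\sigma^2$. By the Berry–Esseen theorem [6, Section XVI.5], the distribution function of $X$ differs from that of the normal law with the same mean and variance by at most $6m_3/\sigma^3\le18/\sigma$.

For large $x$, this normal density exceeds $1/(3\sigma)$ on $[\theta x-120,\theta x]$. So $X$ falls in that interval with probability at least $(40-36)/\sigma$. By (6),
$$N_{\mathcal G}(x)\ge\Delta^{-2}e^{-120}\sigma^{-1}e^{2\sqrt{Ax}}.\tag{7}$$
Since $\sigma=O(x^{1/4})$, this proves (b). ∎

### 5.3 Proof of Theorem 3

We use the tree of Section 4, with $q$ and $k$ fixed. Here $o(1)$ refers to $r\to0$, uniformly in $d$, $D$, and the estimator. For $j<k$ we have $r^{q^j}\le a_j/D\le2r^{q^j}$. Hence $a_j/a_{j+1}=o(1)$ for $j\le k-2$, and $b_j\ge D/2$ for $j\ge1$ once $r$ is small.

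For a directed edge $e=(u,w)$ pointing away from the source, let $\mu_e^t$ be the law of the infected part of the branch beyond $e$ at time $\tau_u+t$. We call $t$ the *age* of $e$. The next lemma, proved in Appendix B, limits how well ages can be read from the data. We write $\|\cdot\|$ for total variation distance.

**Lemma 4.**

*(a) For every edge $e$ and all $t,t'\ge0$, we have $\|\mu_e^t-\mu_e^{t'}\|\le|t-t'|$.*

*(b) For $1\le j\le k-1$ there is $\phi_j=o(a_j/D)$ such that every set $S$ of down-edges leaving a vertex of type $j$ satisfies*
$$\Big\|\bigotimes_{e\in S}\mu_e^t-\bigotimes_{e\in S}\mu_e^{t'}\Big\|\le\big\lceil D|t-t'|\big\rceil\,\phi_j\qquad\text{for all }t,t'\ge j.$$

Call a path $\gamma=(v_0,\dots,v_k)$ *ascending* if each $v_j$ has type $j$. Fix such a path, and put $s=v_0$ and $c=v_k$. Let $\pi$ be the law of the subtree obtained by infecting $\gamma$ and filling the branch beyond each edge $e$ leaving $\gamma$ independently, with law $\mu_e^k$. We show that suitably conditioned diffusions from $s$ and from $c$ are both close to $\pi$.

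*Step 1: the diffusion from $s$.* Starting at $s$, follow the up-edge of least delay $k$ times. This produces a random ascending path $\Gamma$. Condition on $\Gamma=\gamma$.

The delays $\delta_j$ of the edges $\{v_j,v_{j+1}\}$ are then independent exponentials of rates $a_j$. Each other up-edge at $v_j$ has delay $\delta_j$ plus an independent exponential of mean one, so it behaves as though it were started at time $\tau_{v_{j+1}}$. All remaining delays are unaffected.

Put $\xi_j=\delta_j+\dots+\delta_{k-1}$ and $\xi_k=0$. For $j<k$ we have $\mathbb E\xi_j\le k/a_j$. Observe the process at time $\tau_c+k$. Given the $\delta_j$, the branches leaving $\gamma$ are independent. The down-edges at $v_j$ have age $k+\xi_j$, and the up-edges at $v_j$ have the law corresponding to age $k+\xi_{j+1}$. By Lemma 4, the distance between the law of the infected set and $\pi$ is at most
$$\sum_{j=0}^{k-2}\frac{ka_j}{a_{j+1}}+\sum_{j=1}^{k-1}\Big(\frac{kD}{a_j}+1\Big)\phi_j=o(1).$$

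*Step 2: the diffusion from $c$.* Let $\omega=\log(1/r)$. Let $F$ be the event that the delay of $\{v_j,v_{j+1}\}$ is at most $1/(\omega a_j)$ for every $j<k$. Then
$$\mathbb P_c(F)\ge\prod_{j=0}^{k-1}\frac1{2\omega a_j}.\tag{8}$$
Condition on $F$ and observe the process at time $k$. The edges leaving $\gamma$ at $v_j$ have age $k-\tau_{v_j}$. Here $\tau_{v_k}=0$, and $\tau_{v_j}\le k/(\omega a_j)\le1$ for $j<k$. By Lemma 4, the distance to $\pi$ is at most
$$\frac{k^2}{\omega}+\sum_{j=1}^{k-1}\Big(\frac{kD}{\omega a_j}+1\Big)\phi_j=o(1).$$

*Step 3: comparison.* In both cases the observed set is almost surely finite, and it continues to grow as an ordinary diffusion. Whenever it has at most $n$ vertices, $T_n$ is obtained from it by the same Markov kernel. Consequently,
$$\limsup_{n\to\infty}\Big|\mathbb P_s\{s\in H(T_n)\mid\Gamma=\gamma\}-\mathbb P_c\{s\in H(T_n)\mid F\}\Big|=o(1).\tag{9}$$

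Now let $H$ be equivariant of size $K$. The type-preserving automorphisms act transitively on ascending paths, since a map between two such paths can be extended outward one vertex at a time. This has two consequences.

First, $\mathbb P_s\{s\in H(T_n)\mid\Gamma=\gamma\}$ is the same for every ascending path $\gamma$ from $s$. It therefore equals $\mathbb P_s\{s\in H(T_n)\}$.

Second, there are $b_1\cdots b_k\ge(D/2)^k$ ascending paths ending at $c$. Their initial vertices are distinct, and under $\mathbb P_c$ they are equally likely to lie in $H(T_n)$. Hence $\mathbb P_c\{s\in H(T_n)\}\le K(2/D)^k$.

Combining these facts with (8) and (9), we obtain
$$\limsup_{n\to\infty}\mathbb P_s\{s\in H(T_n)\}\le o(1)+K(4\omega)^k\prod_{j=0}^{k-1}\frac{a_j}D\le o(1)+K(8\omega)^k\,r^{1+q+\dots+q^{k-1}}.$$
If $K\le r^{-(2-\eta)}$, the right side is $o(1)$ by (1). It is at most $\eta$ once $D/d$ is large enough. ∎

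## 6 Conclusion and Future Directions

For trees with degrees between $3$ and $\Delta$, we have determined the optimal size of a confidence set as $\epsilon\to0$, up to a power of $\log(1/\epsilon)$, and identified trees attaining the worst case. The answer depends on how the degrees are arranged, and the worst arrangements are strictly harder than the corresponding regular trees.

The main open question concerns fixed $\epsilon$ and large $\Delta$. Theorem 1 shows that the optimal size is finite, but its constants depend on $\Delta$, so it does not decide whether the exponent $2$ in Theorem 3 is sharp. The proof of Theorem 3 also uses equivariance, and it gives no lower bound for estimators that break the symmetry of the tree. Finally, it would be interesting to find the exact power of $\log(1/\epsilon)$ in Theorem 2.

## A Supporting Lemmas for Theorem 1

### A.1 Proof of Lemma 1

Only the last inequality needs proof. Let $\ell(c,v)=k\ge1$, and index the degrees $d_j$ and delays $\delta_j$ from $v$ toward $c$, as in Section 5.2. Then $\Phi_c(v)=\sum_jw_j\delta_j$, where $w_j=\sum_{i\le j}(d_i-2)\ge j$. The joint density of the delays is at most one, so for $z>0$,
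$$\mathbb P\{\Phi_c(v)\le z\}\le\operatorname{Vol}\Big\{\delta\in\mathbb R_+^k:\sum_jw_j\delta_j\le z\Big\}=\frac{z^k}{k!\prod_jw_j}\le\frac{z^k}{(k!)^2}.\tag{10}$$
This is a continuous analogue of the partition counts used in [1, 3].

For $k>R$, the vertices at distance $k$ contribute at most
$$\Big(\frac{e^2\Delta(x+8\Delta k\log x)}{k^2}\Big)^k\le\Big(\frac{e^2}{18}\Big)^k\le2^{-k}$$
to the sum defining $N^+$.

For $\lambda\ge1$, the substitution $\delta\mapsto\lambda\delta$ gives $\mathbb P\{\Phi_c(v)\le\lambda y\}\le\lambda^k\,\mathbb P\{\Phi_c(v)\le y\}$, because the exponential density is decreasing. Apply this for $k\le R$ with $\lambda=(x+8\Delta R\log x)/y$. Since $y\ge x/2$,
$$\lambda^R\le\exp\Big(\frac{32\Delta R^2\log x}{x}\Big)\le x^C.$$
Thus $N^+\le1+x^CN^-\le x^{C+1}N^-$. ∎

### A.2 Proof of Lemma 2

The case $k=0$ is immediate. Otherwise, let $\gamma=(v_0,\dots,v_k)$ be the path from $c$ to $v$, and write $t_i=\tau_{v_i}$ under $\mathbb P_c$. For an edge $e$ leaving $\gamma$ at $v_{i(e)}$, let $\sigma_e$ be the infection time of its outer endpoint.

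There are $d_{\mathcal G}(v_i)-2$ such edges at $v_i$ for $0<i<k$, and $d_{\mathcal G}(v_k)-1$ at $v_k$. Since $t_0=0$, the joint density of $(t_1,\dots,t_k)$ and $(\sigma_e)$ equals, on its support,
$$\exp\Big(-t_k-\sum_e(\sigma_e-t_{i(e)})\Big)=e^{\Phi_c(v)}\prod_ee^{-\sigma_e}.$$

Let $T'$ consist of $\gamma$ and the first $n-k-1$ vertices infected outside $\gamma$. It is a function of $(\sigma_e)$ and of the delays farther out. If $T_n=T$, then $T'=T$. Let $p$ be the probability that $T'=T$ when the $\sigma_e$ are instead independent exponentials of mean one. Integrating out $(t_i)$ and using the volume bound in (10) gives
$$\mathbb P_c\{T_n=T,\ \Phi_c(v)\le y\}\le e^y\frac{y^k}{(k!)^2}\,p.$$

At most $j\Delta$ edges leave a set of $j$ vertices. So under $\mathbb P_v$, the first $k$ transmissions follow $\gamma$ with probability at least $1/(\Delta^kk!)$. Given this event, memorylessness shows that $T_n=T$ with probability $p$. Hence $p\le\Delta^kk!\,\mathbb P_v\{T_n=T\}$, and the lemma follows. ∎

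### A.3 Proof of Lemma 3

Let $Y$ be a rate-one Yule process started from one individual. We use the classical fact that $X_t=e^{-t}Y(t)$ is a martingale converging, almost surely and in $L^1$, to an exponential variable $W$ of mean one [2, Chapter III].

(a) Stop at the first time that $X_t<z$. If this time is finite, the conditional mean of $W$ is at most $z$, so $W\le2z$ with conditional probability at least $\frac12$. Hence
$$\mathbb P\{\inf_tX_t<z\}\le2\,\mathbb P\{W\le2z\}\le4z.$$

(b) Doob's inequality gives $\mathbb P\{\sup_tX_t>z\}\le e^{-z/2}\,\mathbb Ee^{W/2}=2e^{-z/2}$.

Consider an edge $e$ as in the statement, whose tail $u$ is at distance $k$ from $w$. The desired bound is trivial for $\tau_w\le t<\tau_u$, when $Y_e(t)=1$. The Yule process of $e$ is independent of $\tau(w,u)$. Using $e^a\ge1+a$, the bound therefore fails for $e$ with probability at most
$$2\,\mathbb E\exp\big(-\tfrac z2e^{\tau(w,u)}\big)\le2e^{-z/2}(1+z/2)^{-k}\le2e^{-z/2}(2\Delta)^{-k}.$$
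There are at most $\Delta^{k+1}$ such edges. Summing over $k\ge0$ completes the proof. ∎

## B Supporting Lemma for Theorem 3

We prove Lemma 4. For $e=(u,w)$, let $\nu^a$ be the law of the infected part of the branch beyond $e$ at time $\tau_w+a$. We omit $e$ from the notation. Conditioning on whether the delay of $e$ exceeds $t'-t>0$ gives
$$\mu^{t'}=(1-p)\mu^t+p\,\tilde\nu,\qquad p=1-e^{-(t'-t)}\le t'-t,\tag{11}$$
where $\tilde\nu$ is a mixture of the laws $\nu^a$ with $a\in[t,t']$. This proves (a).

For (b), the triangle inequality reduces the claim to the case $j\le t<t'\le t+1/D$. We use induction on $j$. Vertices of type $0$ have no down-edges, so we may start with $\phi_0=0$.

Let $e=(u,w)$ be a down-edge with $u$ of type $j$, and put $\alpha=2a_{j-1}/D$. For small $r$ we have $1/D\le\alpha\le\frac14$. The law $\nu^a$ is a product over the down-edges of $w$ and its $a_{j-1}-1$ remaining up-edges. The induction hypothesis and part (a) give
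$$\|\nu^a-\nu^{a'}\|\le\phi_{j-1}+\frac{a_{j-1}}D\le\alpha\qquad\text{if }a,a'\ge j-1\text{ and }|a-a'|\le\frac1D.\tag{12}$$

*A tail bound for the likelihood ratio.* All these laws live on a countable set, on which $\mu^t$ is strictly positive. Let $L=\tilde\nu/\mu^t$. Fix $b\in[1/D,1]$, and let $J$ be the event $\{L>4/b\}$. Then $\mu^t(J)\le\frac b4\,\tilde\nu(J)$.

The delay of $e$ is at most $b$ with probability at least $b/2$. So $\mu^t\ge\frac b2\,\bar\nu$, where $\bar\nu$ is a mixture of the laws $\nu^a$ with $a\in[t-b,t]$. It follows that $\bar\nu(J)\le\frac12\tilde\nu(J)$.

The ages appearing in $\bar\nu$ and $\tilde\nu$ are at least $j-1$ and differ by at most $2b$. By (12),
$$\|\bar\nu-\tilde\nu\|\le\lceil2bD\rceil\,\alpha\le3bD\alpha.$$
Therefore $\tilde\nu(J)\le6bD\alpha$. Substituting $z=4/(bD)$ gives
$$\tilde\nu\{L/D>z\}\le\frac{24\alpha}z\qquad\text{for }\frac4D\le z\le4.$$
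Integrating over $z\in[0,1]$, with the trivial bound below $4\alpha$, we obtain
$$\mathbb E_{\tilde\nu}\min(L/D,1)\le4\alpha+24\alpha\log(1/\alpha).\tag{13}$$

*Pooling the edges.* Write $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for squared Hellinger distance. It is at most $\sum(P-Q)^2/(P+Q)$. Using (11), $p\le1/D$, and (13),
$$\mathsf H^2(\mu^t,\mu^{t'})\le\mathbb E_{\mu^t}\frac{p^2(L-1)^2}{1+pL}\le p^2+p\,\mathbb E_{\tilde\nu}\min(pL,1)\le\frac{24}D\,\alpha\log\frac e\alpha.$$
Squared Hellinger distance is subadditive over products, and $\|P-Q\|\le\mathsf H(P,Q)$. Since $|S|\le D$, the claimed inequality holds with
$$\phi_j=5\sqrt{\alpha\log(e/\alpha)}=O\Big(r^{q^{j-1}/2}\sqrt{\log(1/r)}\Big).$$
Because $q<\frac12$, this is $o(r^{q^j})$, and hence $o(a_j/D)$. The induction is complete. ∎

## C Proofs of Corollary 1 and Proposition 1

### C.1 Proof of Corollary 1

Let $g_d(z)$ be the positive part of $\frac1{d-2}\log\frac{d-1}z$. Then $A(\{d\})=\int_1^\infty g_d$, and direct integration gives (i).

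For (ii), note that $g\ge g_d$ on $[1,\Delta-1]$ for each $d\in\mathcal D$, and that both functions are continuous. It suffices to find one point of strict inequality. If $d$ is not the least element of $\mathcal D$, take $z=1$, since $\log(d-1)/(d-2)$ is strictly decreasing in $d$. If $d$ is the least element, take $z=d-1$, where $g_d=0<g$.

For (iii), write $b=d-1$. If $b>z\ge2$, then
$$\frac{\log(b/z)}{b-1}\le\frac b{ez(b-1)}\le\frac1{e(z-1)}.$$
Thus $g(z)\le1/(e(z-1))$ for $z\ge2$, while $g\le\log2$ on $[1,2]$. Conversely, for $1\le z\le(\Delta-1)/e$, the choice $b=\lceil ez\rceil$ gives $g(z)\ge1/(ez)$. Integrating the two bounds proves (iii). ∎

### C.2 Proof of Proposition 1

Let $\mathcal G_d$ and $\mathcal G_D$ be the two halves of $\mathcal G^*$, and fix a vertex $c$. If $v$ is in the same half as $c$, then $\Phi_c(v)$ is at least its value computed within that half. If $v$ is in the other half, then $\Phi_c(v)$ is at least the cost of $v$ within that half, measured from the endpoint of the joining edge. Hence
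$$N_{\mathcal G^*}(x)\le N_{\mathcal G_d}(x)+N_{\mathcal G_D}(x).$$
Since $A(\{d\})<A(\{D\})$, Theorems 1 and 2(a) give the upper bound. The tree $\mathcal G^*$ contains every schedule for $\mathcal D=\{D\}$, so (7) and Theorem 1 give the lower bound.

In $\mathcal G^{\rm alt}$, at most $D(dD)^{k/2}$ vertices lie at distance $k$ from a given vertex. The weights in (10) satisfy $w_1\ge1$, and $w_j\ge\lfloor j/2\rfloor(D-2)\ge jD/9$ for $j\ge2$. Using $\sum_kz^k/(k!)^2\le e^{2\sqrt z}$, we find
$$N_{\mathcal G^{\rm alt}}(x)\le D^2\sum_{k\ge0}\frac{\big(9x\sqrt{d/D}\big)^k}{(k!)^2}\le D^2e^{6(d/D)^{1/4}\sqrt x}.$$
Theorem 1 completes the proof. ∎
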